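\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Rem}[Th]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[The $(\beta-\frac12)$-High Resolution ODE]{The $\beta$-Method Is Shadowed by the $(\beta-\frac12)$-High Resolution ODE, Uniformly in the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
High-resolution ODEs are derived for one objective and a vanishing step size. They are then used to explain what happens over $\sqrt{L/\mu}$ iterations on a whole class of objectives. We determine when this use is justified for the $\beta$-method, which joins the heavy ball method ($\beta=0$) to NAG-SC ($\beta=1$). Let the step size be a small constant times $1/L$. If $0\le\alpha\le\beta-\frac12$, then the iterates, velocities and gradients of every run are followed, on the time scale of acceleration, by an exact solution of the $\alpha$-High Resolution ODE. Its objective is an extension of the given one to more variables, with the same $\mu$ and with smoothness constant $(1+\varepsilon)L$. The constants depend on neither the dimension nor the condition number. Hence dimension-free estimates for the ODE pass to the algorithm, including those that rely on smoothness or on the Hessian term. For every $\alpha>\beta-\frac12$ the statement is false. In particular it is false for the value $\alpha=\beta$ given by Taylor expansion.
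\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Overview}
Let $f:\R^n\to\R$ be $\mu$-strongly convex with an $L$-Lipschitz gradient. Given a step size $s$, a friction $a(t)$ and two points $x_0,x_1$, the \textit{$\beta$-method} is
\begin{equation}\label{method}
x_{k+1}=x_k+m_k(x_k-x_{k-1})-s\nabla f(x_k)-\beta m_ks\big(\nabla f(x_k)-\nabla f(x_{k-1})\big),
\end{equation}
where $m_k=1-\sqrt s\,a(k\sqrt s)$. The constant friction
\begin{equation}\label{standard}
a=\frac{2\sqrt\mu}{1+\sqrt{\mu s}}
\end{equation}
gives the family of Wu \cite{Wu}, whose endpoints $\beta=0$ and $\beta=1$ are Polyak's heavy ball method and Nesterov's method NAG-SC. The \textit{$\alpha$-High Resolution ODE} for an objective $\Phi$ is
\begin{equation}\label{ode}
\ddot Y+a(t)\dot Y+\alpha\sqrt s\,\frac{d}{dt}\nabla\Phi(Y)+\nabla\Phi(Y)=0 .
\end{equation}
For the friction \eqref{standard}, this is the equation of \cite{Wu} once time is divided, and $\Phi$ multiplied, by $1+\sqrt{\mu s}$. The cases $\alpha=0,1$ are due to Shi, Du, Jordan and Su \cite{SDJS}, who refined the model of Su, Boyd and Cand\`es \cite{SBC}.

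Taylor expansion pairs \eqref{method} with $\alpha=\beta$. The approximation results behind this pairing, such as those in \cite[Section 3]{Wu}, rest on Gronwall's lemma. Their constants grow exponentially with $\sqrt L\,T$, where $T$ is the time horizon. Acceleration takes place at $T\asymp1/\sqrt\mu$ and $s\asymp1/L$, and there these results give no information. This is why \cite{SDJS,Wu} prove their rates twice, once for the ODE and once for the algorithm. The two answers need not agree. The ODE has an accelerated rate for every $\alpha\in[0,1]$ \cite{Wu}, but the heavy ball method has none \cite{GTD}. Fu and Tan \cite{FT} single out such gaps as a weakness of the ODE approach.

We therefore ask whether a run of the algorithm stays close to a true solution of \eqref{ode} for \emph{some} objective in the same class. The answer has a phase transition along the line $\alpha=\beta-\frac12$.

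The reason is a balance of energy. The ODE dissipates $\alpha s\|\nabla\Phi\|^2$ during one step, in addition to the effect of friction. The algorithm dissipates at least $(\beta-\frac12)s\|\nabla f\|^2$, and on some functions hardly more. When the algorithm dissipates more than the ODE, we store the surplus as motion in additional variables. We arrange that this motion also makes the convexity inequalities strict, so that they absorb the discretization error. The difficulty is to do so with bounded curvature, while the Hessian term keeps damping the additional variables.

\subsection{Notation and Basic Setup}
For $0\le\mu\le L$, the class $\mathcal S^1_{\mu,L}(\R^n)$ consists of the $\mu$-strongly convex functions that have an $L$-Lipschitz gradient and a minimizer $x^*$. We write $f^*=f(x^*)$ and
\[
g_k=\nabla f(x_k),\qquad v_k=(x_{k+1}-x_k)/\sqrt s .
\]
Equation \eqref{ode} is understood as the Lipschitz system
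\begin{equation}\label{system}
\dot Y=V-\alpha\sqrt s\,\nabla\Phi(Y),\qquad \dot V=-a\dot Y-\nabla\Phi(Y),
\end{equation}
which has unique global solutions. A convex $L$-smooth function $\phi$ satisfies
\begin{equation}\label{coco}
D_\phi(x,x'):=\phi(x)-\phi(x')-\ip{\nabla\phi(x')}{x-x'}\ge\frac1{2L}\|\nabla\phi(x)-\nabla\phi(x')\|^2 .
\end{equation}
Also, the square root of a nonnegative $L$-smooth function is $\sqrt{L/2}$-Lipschitz. We use the following converse of \eqref{coco}; see \cite{THG} for finite families.

\begin{Th}[\cite{AM}, \cite{ALM}]\label{extension}
Let $(y_i,G_i,F_i)$ be any family of points and vectors in a Hilbert space, and real numbers, such that for all $i,j$
\begin{equation}\label{interp}
F_j-F_i-\ip{G_i}{y_j-y_i}\ge\frac1{2M}\|G_j-G_i\|^2 .
\end{equation}
Then some convex $M$-smooth function has value $F_i$ and gradient $G_i$ at every $y_i$.
\end{Th}

\begin{Def}
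Consider a run of \eqref{method} on $f\in\mathcal S^1_{\mu,L}(\R^n)$ and a horizon $T$. Put
\[
E=f(x_0)-f^*+\|v_0\|^2+T^{-2}\|x_0-x^*\|^2 .
\]
An \textit{$\varepsilon$-shadow} of the run on $[0,T]$ is a solution $Y=(X,Z)$ of \eqref{ode}, for some $n'\ge0$ and some $\Phi\in\mathcal S^1_{\mu,(1+\varepsilon)L}(\R^n\times\R^{n'})$, with the following properties.
\begin{itemize}
\item[(S1)] \textit{$\Phi$ extends $f$.} We have $\Phi(x,z)\ge\Phi(x,0)=f(x)$ for all $z$ and all $x$ in an open ball around $x^*$ that contains $X$ and the iterates up to time $T$.
\item[(S2)] \textit{$X$ follows the run.} For all $t\in[0,T]$, with $k=k(t)=\lfloor t/\sqrt s\rfloor$,
\[
L\|X(t)-x_k\|^2+\|\dot X(t)-v_k\|^2+L^{-1}\|\nabla_x\Phi(Y(t))-g_k\|^2\le\varepsilon E .
\]
Moreover $\alpha\sqrt s\int_0^T\|\nabla_x\Phi(Y(t))-g_{k(t)}\|^2dt\le\varepsilon E$.
\item[(S3)] \textit{The additional variables start small.} We have
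\[
T^{-2}\|Z(0)\|^2+\|\dot Z(0)\|^2+\Phi(Y(0))-f(X(0))\le\varepsilon E .
\]
\end{itemize}
\end{Def}

By (S1), the point $(x^*,0)$ minimizes $\Phi$, and the minimum value is $f^*$.

\subsection{Statement of the Main Results}

\begin{Th}\label{main}
For all $A\ge1$ and $\varepsilon\in(0,1)$ there is $\eta=\eta(A,\varepsilon)>0$ with the following property. Let $T\ge1/\sqrt L$, let $a$ be Lipschitz on $[0,T]$, and assume
\begin{gather}
\mu T^2\le A,\qquad T|a|\le A,\qquad T^2|\dot a|\le A,\label{hypT}\\
0\le\alpha\le\frac{A}{\sqrt{Ls}},\qquad \frac12\le\beta-\alpha\le\frac{\eta}{\sqrt{Ls}} .\label{hypb}
\end{gather}
Then, for every $n$ and every $f\in\mathcal S^1_{\mu,L}(\R^n)$, every run of the $\beta$-method has an $\varepsilon$-shadow on $[0,T]$ that solves the $\alpha$-High Resolution ODE.
\end{Th}

For example, NAG-SC with $s\le4\eta^2/L$ is shadowed by the $\frac12$-High Resolution ODE on $[0,1/\sqrt\mu]$, however large $L/\mu$ is. The constant $\frac12$ in \eqref{hypb} cannot be lowered.

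\begin{Th}\label{sharp}
Let $\alpha,\beta\ge0$ and $\alpha>\beta-\frac12$. There is $\varepsilon>0$ such that the following holds for every $L$, every $s\le1/L$, and all sufficiently small $\mu>0$. With the friction \eqref{standard}, some run of the $\beta$-method on some $f\in\mathcal S^1_{\mu,L}(\R^2)$ has no $\varepsilon$-shadow on $[0,1/\sqrt\mu]$ that solves the $\alpha$-High Resolution ODE.
\end{Th}

A shadow starts with almost the same data as the run, and afterwards it dominates the run. Indeed, (S1) and (S2) give, at $t=k\sqrt s\le T$,
\begin{equation}\label{dominate}
\begin{aligned}
\sqrt{f(x_k)-f^*}&\le\sqrt{\Phi(Y(t))-f^*}+\sqrt{\varepsilon E},\\
\Big(\alpha s\sum_{j<k}\|g_j\|^2\Big)^{1/2}&\le\Big(\alpha\sqrt s\int_0^t\|\nabla\Phi(Y)\|^2\Big)^{1/2}+\sqrt{\varepsilon E},
\end{aligned}
\end{equation}
and likewise for $\|x_k-x^*\|$, $\|v_k\|$ and $\|g_k\|$. So dimension-free upper bounds on these quantities pass from the ODE to the algorithm, whatever their proof. Linear rates pass for all times.

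\begin{Cor}\label{rates}
For $A,K\ge1$, $c>0$ and $\varepsilon\in(0,1)$ there is $\eta>0$ with the following property. Assume \eqref{hypb}, $\mu>0$, and $|a|\le A\sqrt\mu$, $|\dot a|\le A\mu$ on $[0,\infty)$. Suppose that for every $\Phi\in\mathcal S^1_{\mu,(1+\varepsilon)L}$, in every dimension, the quantity $\mathcal H=\Phi(Y)-\Phi^*+\|\dot Y\|^2$ satisfies
\[
\mathcal H(t)\le Ke^{-c\sqrt\mu\,(t-t_0)}\mathcal H(t_0)\qquad(t\ge t_0\ge0)
\]
along all solutions of \eqref{ode}. Then for every $f\in\mathcal S^1_{\mu,L}$ and all $k\ge0$,
\[
f(x_k)-f^*+\|v_k\|^2\le2Ke^{-(c-\varepsilon)k\sqrt{\mu s}}\big(f(x_0)-f^*+\|v_0\|^2\big).
\]
\end{Cor}

\begin{Rem}[Comparison with the known results]
The number $\frac12$ is already known as a threshold for acceleration. It appears in sufficient conditions in \cite{SDJS,FT}. Pasechnyuk-Vilensky and Tak\'a\v c \cite{PT} prove that it is necessary. For constant parameters above the threshold, they also show that the leading constant of the worst-case rate, as $L/\mu\to\infty$, is that of the ODE without Hessian term. Those results compare asymptotic exponents. Theorem \ref{main} concerns each trajectory, allows time-dependent friction, and retains both $L$ and the Hessian term. It explains the threshold as the point where the admissible coefficient $\beta-\frac12$ becomes negative.

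Orvieto and Lucchi \cite{OL} brought shadowing into optimization. They keep the objective fixed and rely on contraction or hyperbolicity, neither of which is assumed here. The frameworks of \cite{WRJ,USM} discretize Lyapunov proofs of a given form, whereas we need only the conclusion of such a proof.

Our proofs borrow three further ideas. The rotation by roots of unity in Section 5 comes from \cite{GTD} and is also used in \cite{PT}. The weight in Lemma \ref{weight} is built by the iteration of Rubio de Francia \cite{RdF}. Representing dissipation by additional oscillators is the classical idea of a heat bath \cite{FKM}, and sums of fast rotations serve as worst cases for the ODE in \cite{PT}.
\end{Rem}

\begin{Rem}[Scope]
The ODE may be prescribed first. If its Hessian coefficient is $b\le A/\sqrt L$, take $\sqrt s=2\eta/\sqrt L$ and $\beta=b/\sqrt s+\frac12$. The cost is then $O_{A,\varepsilon}(\sqrt L\,T)$ gradients. We do not optimize $\eta$, and we do not claim a single shadow on $[0,\infty)$. The additional variables cannot be omitted. For $a=0$, $\mu=0$, $\alpha=0$ and $\beta=\frac12$, the algorithm loses all its energy on $f(x)=Lx^2/2$, while the ODE conserves energy.
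\end{Rem}

\section{Estimates for the Discrete Method}

Sections 2--4 prove Theorem \ref{main}. The case $E=0$ is trivial. After translating and rescaling we have $L=1$, $E=1$, $x^*=0$ and $f^*=0$. Put
\[
h=\sqrt s,\qquad b=\alpha h,\qquad B=\beta h,\qquad\vartheta=B-b .
\]
Then $T\ge1$, $0\le b\le A$ and $h/2\le\vartheta\le\eta$. We extend $a$ by constants outside $[0,T]$ and use the indices with $0\le kh\le T+5$. The constants $C$ and $O(\cdot)$ depend only on $A$ and $\varepsilon$.

\subsection{Discrete Energy Functional}
With $w_k=v_k+Bg_k$, the method reads
\begin{equation}\label{phase}
x_{k+1}=x_k+h(w_k-Bg_k),\qquad w_k=w_{k-1}-hg_k-hp_k,
\end{equation}
where $p_k=a(kh)(w_{k-1}-Bg_k)$. Define
\[
\mathcal E_k=f(x_k)+\frac12\|w_k\|^2-\frac{hB}2\|g_k\|^2,\qquad q_k=\frac1h\ip{g_{k+1}-g_k}{v_k},\qquad N_k=q_k+\|g_k\|^2 .
\]
By \eqref{coco} and smoothness, $h^{-2}\|g_{k+1}-g_k\|^2\le q_k\le\|v_k\|^2$.

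\begin{Lemma}\label{energy}
For small $\eta$, the quantities $\mathcal E_k$, $\|g_k\|$, $\|v_k\|$, $\|w_k\|$, $N_k$, $T\|p_k\|$ and $\|x_k\|/T$ lie in $[0,C]$. Moreover
\begin{gather}
\mathcal E_{k-1}-\mathcal E_k\ge\tfrac14\|g_k-g_{k-1}\|^2+hb\|g_k\|^2+h\ip{p_k}{w_{k-1}}-Ch^2/T,\label{dissip}\\
bh\sum_kN_k\le C.\label{sumN}
\end{gather}
\end{Lemma}

\begin{proof}
By \eqref{phase}, $f(x_{k-1})-f(x_k)=D_f(x_{k-1},x_k)-h\ip{g_k}{w_{k-1}-Bg_{k-1}}$. Expanding $\|w_k\|^2$ then gives
\begin{align*}
\mathcal E_{k-1}-\mathcal E_k={}&D_f(x_{k-1},x_k)-\frac{hB}2\|g_k-g_{k-1}\|^2+h\Big(B-\frac h2\Big)\|g_k\|^2\\
&+h\ip{p_k}{w_{k-1}-hg_k-\tfrac h2p_k}.
\end{align*}
We have $B-h/2\ge b$, and we may assume $hB\le\frac12$. By \eqref{coco}, the first two terms add up to at least $\frac14\|g_k-g_{k-1}\|^2$. Since $\|g_k\|^2\le2f(x_k)$, we also have $\mathcal E_k\ge\frac12f(x_k)+\frac12\|w_k\|^2$. Hence the last term is at most $C(h/T)(\mathcal E_{k-1}+\mathcal E_k)$ in absolute value. There are $O(T/h)$ steps and $\mathcal E_0\le C$, so $\mathcal E_k\le C$. The pointwise bounds and \eqref{dissip} follow.

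Summing \eqref{dissip} bounds both $\sum\|g_k-g_{k-1}\|^2$ and $bh\sum\|g_k\|^2$ by $C$. Summation by parts gives
\begin{align*}
h\sum q_k&=\sum\ip{g_{k+1}-g_k}{w_k-Bg_k}\\
&=h\sum\ip{g_k}{g_k+p_k}+\frac B2\sum\|g_{k+1}-g_k\|^2+O(1)\le h\sum\|g_k\|^2+C .
\end{align*}
This proves \eqref{sumN}.
\end{proof}

\subsection{Lemmata}
We fix four parameters in the following order: $\rho$ small, $\delta$ small, $\Lambda$ large, $\eta$ small. Each depends only on $A$, $\varepsilon$ and the earlier ones. Put $\iota=\eta+1/\Lambda$.

The constants in $O_*(\cdot)$ may depend on $A,\varepsilon,\rho,\delta$. The symbol $o(1)$ denotes a quantity that, for fixed $\rho$, can be made uniformly as small as we wish by the choice of $\delta,\Lambda,\eta$. We write $o(u)$ for $o(1)u$. Thus $O_*(\iota)$ and $C\rho^{-4}\sqrt\delta$ are both $o(1)$. Until Section 4.2 we assume
\begin{equation}\label{long}
T\ge\Lambda^2/\rho^2 .
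\end{equation}

The additional variables will turn at a rate $\omega(t)$. This rate must be large where the discretization error is large. On the other hand, turning costs the energy $b\int\omega^2$ through the Hessian term. The next lemma meets both demands.

\begin{Lemma}\label{weight}
There are an absolute constant $K_0\ge2$ and a function $\omega$ on $\R$ such that
\begin{gather}
\Lambda/T\le\omega\le C\rho,\qquad|\dot\omega|\le\rho\,\omega,\qquad b\int_0^T\omega^2\le C\rho^2,\label{w1}\\
h\sum_{|kh-t|\le3}N_k\le\Omega(t)^2,\quad\text{where }\Omega=3\rho^{-2}\omega,\label{w2}\\
\frac1{|I|}\int_I\omega\le K_0\inf_I\omega\quad\text{for every interval }I.\label{w3}
\end{gather}
\end{Lemma}

\begin{proof}
Let $\nu(t)=\big(h\sum_{|kh-t|\le4}N_k\big)^{1/2}$. Lemma \ref{energy} gives $\|\nu\|_\infty\le C$ and $b\|\nu\|_2^2\le C$. Let $\mathcal M$ be the uncentered Hardy--Littlewood maximal operator, and let $K_0$ be twice its norm on $L^2(\R)$. The function $R=\sum_{j\ge0}K_0^{-j}\mathcal M^j\nu$ satisfies
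\[
R\ge\nu,\qquad\|R\|_2\le2\|\nu\|_2,\qquad\|R\|_\infty\le2\|\nu\|_\infty,\qquad\mathcal MR\le K_0R .
\]
Set
\[
\omega(t)=\frac\Lambda T+\frac{\rho^2}2\int_\R e^{-\rho|t-u|}R(u)\,du .
\]
Young's inequality and \eqref{long} give \eqref{w1}. Restricting the integral to $|u-t|\le1$ gives \eqref{w2}. The inequality $\mathcal MR\le K_0R$ survives convolution with a positive kernel and addition of a positive constant, which gives \eqref{w3}.
\end{proof}

By \eqref{w1}, the values of $\omega$ at times within a bounded distance are comparable. We use this without further comment.

Let $\sigma(t)=\int_0^t\omega$. For two times $t,\tau$, in either order, write
\[
d=d(u)=\sigma(u)-\sigma(t),\qquad\Delta=|d(\tau)|,\qquad S=S(t,\tau)=\omega(t)\int_t^\tau d\,e^{-d^2/2}\,du\ge0 .
\]
The quantity $S$ will be the room gained in the inequality \eqref{interp}.

\begin{Lemma}\label{slack}
There is an absolute constant $c_0\in(0,1)$ such that the following hold.
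\begin{itemize}
\item[(a)] $S\ge c_0\min\{1,\Delta^2\}$. If $\Delta\le1$, then also $S\ge c_0\,\omega(t)|\tau-t|\Delta$.
\item[(b)] If $\Delta\ge1$, then $\omega(t)\big|\int_t^\tau e^{-|d|}du\big|\le CS$.
\item[(c)] If $1\le|\tau-t|\le T$, then $\omega\le C\min\{1,\Delta\}$ between $t$ and $\tau$, and $\omega(t)|\tau-t|/T\le CS$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $\ell(r)$ be the time that $|d|$ needs to reach $r$, starting from $t$ in the direction of $\tau$. By \eqref{w3}, $\omega(t)\ell(r)\ge r/K_0$. Also $|J|/|I|\le K_0\int_J\omega\big/\int_I\omega$ for intervals $J\subset I$. With $\theta=1/(2K_0)$ this yields
\[
\ell(\theta r)\le\tfrac12\ell(r),\qquad\ell(r)\le2\ell((1-\theta)r).
\]
By the first inequality, $|d|\ge\theta\Delta$ on at least half of the interval between $t$ and $\tau$. This proves (a) for $\Delta\le1$. For $\Delta\ge1$ we keep only the part where $|d|\le1$, and obtain $S\ge\frac\theta4\omega(t)\ell(1)\ge c_0$.

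By the second inequality, $\ell(r)\le Cr^C\ell(1)$ for $r\ge1$. The integral in (b) is therefore at most $\sum_{j\ge0}e^{-j}\ell(j+1)\le C\ell(1)$, and (b) follows.

The first claim in (c) follows from \eqref{w1}. The second follows from (a), using $\Delta\ge1/T$ if $\Delta\le1$ and $\omega\le C$ if $\Delta\ge1$.
\end{proof}

\begin{Lemma}\label{local}
Fix $t\in[0,T]$ and write $\Omega=\Omega(t)$. Suppose that $ih,jh,lh$ lie within distance $3$ of $t$ and that $|i-j|h\le r$. Then
\begin{gather*}
\|g_i\|\le C\Omega,\qquad\|g_i-g_j\|+\|v_i-v_j\|+\|w_i-w_j\|\le C\sqrt r\,\Omega,\\
|\ip{g_i-g_j}{v_l}|\le C\Omega^2,\qquad D_f(x_i,x_j)\le Cr\Omega^2 .
\end{gather*}
\end{Lemma}

\begin{proof}
We may assume $r\le6$. The Cauchy--Schwarz inequality and \eqref{w2} give $\sum\|g_{k+1}-g_k\|\le h\sum\sqrt{q_k}\le\sqrt r\,\Omega$, where $k$ runs between $i$ and $j$. Some gradient in the window has norm at most $\Omega$, so all have norm at most $C\Omega$. The bounds for $w$ and $v$ follow from \eqref{phase} and $1/T\le\Omega$. Next,
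\[
\ip{g_{k+1}-g_k}{v_l}=hq_k+\ip{g_{k+1}-g_k}{v_l-v_k},
\]
and summing over $k$ gives the third bound. Finally, $D_f(x_i,x_j)\le\ip{g_i-g_j}{x_i-x_j}$, and $x_i-x_j$ is, up to sign, a sum of $|i-j|$ vectors $hv_l$.
\end{proof}

\section{Derivation of the Curve in the Original Variables}

Put $\phi=f-\frac\mu2\|\cdot\|^2$. This function is convex and $1$-smooth, and $D_\phi\le D_f$. We now smooth the run into a curve $X$ that solves the ODE exactly, with a force $G$ that is almost a gradient.

\begin{Prop}\label{visible}
On $[0,T]$ there are a smooth curve $X$ and a Lipschitz curve $G$ with
\begin{equation}\label{odeX}
\ddot X+a\dot X+b\dot G+G=0
\end{equation}
and with the following properties, where $H=G-\mu X$ and $k=\lfloor t/h\rfloor$.
\begin{itemize}
\item[(i)] $X-x_k$ and $\dot X-v_k$ are $o(1)$, while $G-g_k$ and $H-\nabla\phi(X)$ are $o(\omega)$.
\item[(ii)] For all $x\in\R^n$,
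\[
\phi(x)-\phi(X)-\ip H{x-X}\ge\frac{\|\nabla\phi(x)-H\|^2}{2+\varepsilon/2}-o(\omega)\Big(\omega+\frac{\|x-X\|}T\Big).
\]
\item[(iii)] For $|\tau-t|\le1$,
\[
\int_t^\tau\ip{H(u)-H(t)}{\dot X(u)}\,du\ge\frac{\|H(\tau)-H(t)\|^2}{2+\varepsilon}-o(\omega(t)^2)(\tau-t)^2 .
\]
\item[(iv)] There are functions $F,Q$ with $\dot F=\ip H{\dot X}$, $Q(0)=0$ and
\[
F=\phi(X)+Q+o(\omega^2),\qquad\dot Q=o(\omega^2),\qquad Q\le C .
\]
Moreover $Q(\tau)-Q(t)\ge-o(1)$ whenever $t\le\tau$.
\end{itemize}
\end{Prop}

The function $Q$ is the surplus of dissipation described in the Overview.

\begin{proof}
Let $\psi$ be a fixed smooth probability density, rescaled to have support in $[\delta,2\delta]$. For a sequence $(z_k)$, let $\hat z$ be its piecewise linear interpolant at the times $kh$, and put
\[
\bar z(t)=\int\psi(r)\hat z(t+r)\,dr .
\]
This is a convex combination of nearby terms. Each of its first three derivatives is $O_*$ of the local oscillation of the sequence. Fix $t$ and write $v=v_{\lfloor t/h\rfloor}$. By Lemma \ref{local}, at times near $t$ and for $j=1,2$,
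\begin{equation}\label{der}
\bar x^{(j+1)},\ \bar v^{(j)},\ \bar w^{(j)},\ \bar g^{(j)}=O_*(\omega),\qquad\ip{\bar g^{(j)}}v=O_*(\omega^2).
\end{equation}

\textit{Step 1: construction.} Define
\[
U(t)=\frac1h\int_0^h\bar w(t-r)\,dr,\qquad X(t)=\frac1h\int_0^h\big[\bar x(t+r)-(h-r)\bar w(t-r)\big]dr-\vartheta U(t).
\]
Averaging \eqref{phase} gives the exact identities
\begin{equation}\label{UX}
\dot U=-\bar g-\bar p,\qquad\dot X=\bar v-(\bar w-U)-\vartheta\dot U=U-b\bar g+\vartheta\bar p .
\end{equation}
Let $y(t)=\bar x(t-\vartheta)$. We expand the definition of $X$ by Taylor's formula, and use \eqref{der} and $\bar w-\dot{\bar x}=O_*(\omega)$. This gives
\begin{equation}\label{Xy}
X-y,\quad\dot X-\dot y,\quad\dot X-\bar v,\quad\ddot X-\dot{\bar v}\ =\ O_*(\eta\omega).
\end{equation}
By \eqref{UX}, the residual $e=\ddot X+a\dot X+b\dot{\bar g}+\bar g$ equals $a\dot X-\bar p+\vartheta\dot{\bar p}$. For $jh$ near $t$,
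\[
p_j=a(jh)(v_j+hg_j+hp_j)=a(t)v_j+O_*(\iota\omega/T),
\]
where we used $|\dot a|\le AT^{-2}\le A\omega/(\Lambda T)$. Together with \eqref{der} and \eqref{Xy}, this shows that $e$ and $\dot e$ are $O_*(\iota\omega/T)$.

Let $e_1$ solve $e_1+b\dot e_1=-e$ with $e_1(0)=-e(0)$. If $b=0$, then $e_1=-e$. If $b>0$, then $e_1$ and $\dot e_1$ are averages of past values of $-e$ and $-\dot e$, with weights decaying like $e^{-(t-u)/b}$. Since $\omega(u)\le e^{\rho|t-u|}\omega(t)$ and $\rho b\le\frac12$, in both cases
\begin{equation}\label{e1}
e_1,\ \dot e_1=O_*(\iota\omega/T).
\end{equation}
The curve $G=\bar g+e_1$ satisfies \eqref{odeX}.

\textit{Step 2: proof of (i) and (ii).} The point $y(t)$ is a convex combination of iterates $x_i$ with $|ih-t|\le3\delta$. By Lemma \ref{local} and \eqref{Xy},
\begin{equation}\label{gap}
D_\phi(X,x_j)\le2D_\phi(y,x_j)+\|X-y\|^2=o(\omega^2)\qquad(|jh-t|\le3\delta).
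\end{equation}
The vector $\bar H=\bar g-\mu\bar x$ is a convex combination of the $\nabla\phi(x_j)$ for these $j$, and
\[
H-\bar H=e_1+\mu(\bar x-X)=O_*(\iota\omega/T).
\]
Now (i) follows from Lemma \ref{local}, \eqref{Xy}, \eqref{gap} and \eqref{coco}. Inequality \eqref{coco} also gives
\[
\phi(x)-\phi(X)-\ip{\nabla\phi(x_j)}{x-X}\ge\tfrac12\|\nabla\phi(x)-\nabla\phi(x_j)\|^2-D_\phi(X,x_j).
\]
We average over $j$, apply Jensen's inequality, and replace $\bar H$ by $H$. This proves (ii).

\textit{Step 3: comparison with true gradients.} Let $\Ex$ denote the average over $r$ with density $\psi(r+\vartheta)$, so that $y(t)=\Ex\,\hat x(t+r)$. Put
\[
\Gamma(t)=\Ex\,\nabla\phi(\hat x(t+r)),\qquad\tilde F(t)=\Ex\,\phi(\hat x(t+r)).
\]
On the cell $[jh,(j+1)h]$, monotonicity gives $0\le\ip{\nabla f(\hat x)-g_j}{v_j}\le hq_j$. By \eqref{coco}, it follows that $\|\nabla f(\hat x)-g_j\|\le h\sqrt{q_j}$. The vector $\hat g-g_j$ satisfies the same two bounds. Hence, with integrals taken over times within distance $2$ of $t$,
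\[
\int\|\hat g-\nabla f(\hat x)\|\le Ch\Omega,\qquad\int|\ip{\hat g-\nabla f(\hat x)}v|\le Ch\Omega^2 .
\]
The difference $\zeta=H-\Gamma$ can be written as
\[
\zeta(t)=e_1+\mu(y-X)+\big[\bar g(t)-\bar g(t-\vartheta)\big]+\Ex\big[\hat g-\nabla f(\hat x)\big](t+r).
\]
The first three terms are controlled by \eqref{e1}, \eqref{Xy} and \eqref{der}. In the last term a time derivative can be moved onto $\psi$. Therefore, near $t$,
\begin{equation}\label{zeta}
\zeta,\ \dot\zeta=O_*(\iota\omega),\qquad\ip\zeta v,\ \ip{\dot\zeta}v=O_*(\iota\omega^2).
\end{equation}
Here $v$ may be replaced by $\dot X(u)=v+O_*(\omega)$ for any $|u-t|\le1$.

We also record a consequence of Lemma \ref{local} and of the bounds $h\sqrt{q_j}\le\sqrt h\,\Omega$ and $\mu\|\hat x\|\le C/T$. Near $t$ we have $\|\nabla\phi(\hat x)\|\le C\Omega$, so $\Gamma,\dot\Gamma=O_*(\omega)$. On time intervals of length $\delta$, both $\nabla\phi(\hat x)$ and $\dot{\hat x}$ oscillate by at most $C\sqrt\delta\,\Omega$.

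\textit{Step 4: proof of (iii).} Let $J(u)=\Ex\,D_\phi(\hat x(u+r),\hat x(t+r))$. Then
\[
\tfrac12\|\Gamma(\tau)-\Gamma(t)\|^2\le J(\tau)=\Ex\int_t^\tau\ip{\nabla\phi(\hat x(u+r))-\nabla\phi(\hat x(t+r))}{\dot{\hat x}(u+r)}\,du .
\]
For $u$ between $t$ and $\tau$, the point $\hat x(u+r)$ lies within $C\Omega|\tau-t|$ of the segment from $\hat x(t+r)$ to $\hat x(\tau+r)$. Since $D_\phi$ is convex in its first argument and has a Lipschitz square root,
\[
J(u)\le2J(\tau)+C\Omega^2(\tau-t)^2 .
\]
By \eqref{coco}, replacing $\dot{\hat x}(u+r)$ by its average $\dot y(u)$ changes the formula for $J(\tau)$ by at most
\[
C\sqrt\delta\,\Omega\,|\tau-t|\max_u\sqrt{J(u)}\le C\sqrt\delta\,\big(J(\tau)+\Omega^2(\tau-t)^2\big).
\]
Hence
\[
\int_t^\tau\ip{\Gamma(u)-\Gamma(t)}{\dot y(u)}\,du\ge\frac{1-C\sqrt\delta}2\|\Gamma(\tau)-\Gamma(t)\|^2-o(\omega^2)(\tau-t)^2 .
\]
Now replace $(y,\Gamma)$ by $(X,H)$. By \eqref{Xy} and \eqref{zeta}, the integral changes by $O_*(\iota\omega^2)(\tau-t)^2$, and the increment of $\Gamma$ changes by $O_*(\iota\omega)|\tau-t|$. This proves (iii).

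\textit{Step 5: proof of (iv).} Define $Q$ by $Q(0)=0$ and $\dot Q=\ip H{\dot X}-\frac d{dt}\tilde F$, and put $F=\tilde F+Q$. By Step 3,
\[
\dot Q=\ip\zeta{\dot X}+\ip\Gamma{\dot X-\dot y}-\Ex\ip{\nabla\phi(\hat x)-\Gamma}{\dot{\hat x}-\dot y}=o(\omega^2).
\]
Both $\tilde F$ and $\phi(X)$ are within $o(\omega^2)$ of $\phi(x_k)+\ip{\nabla\phi(x_k)}{y-x_k}$, by Lemma \ref{local}, \eqref{Xy} and \eqref{gap}. So $F=\phi(X)+Q+o(\omega^2)$.

Consider $F+\frac\mu2\|X\|^2+\frac12\|U\|^2$. This function equals $Q+\mathcal E_k+o(1)$. By \eqref{UX} and \eqref{e1}, its derivative is
\[
\ip G{\dot X}+\ip U{\dot U}=-b\|\bar g\|^2-\ip{\bar p}U+o(1/T).
\]
On the cell $[(l-1)h,lh]$ we have $\|\bar g\|^2=\|g_l\|^2+o(\omega^2)$ and $\ip{\bar p}U=\ip{p_l}{w_{l-1}}+o(1/T)$. We integrate from $t$ to $\tau\ge t$ and use $b\int_0^T\omega^2\le C$. With $j=\lfloor\tau/h\rfloor$, the result is
\[
Q(\tau)-Q(t)=\mathcal E_k-\mathcal E_j-h\sum_{l=k+1}^j\big(b\|g_l\|^2+\ip{p_l}{w_{l-1}}\big)+o(1).
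\]
By Lemma \ref{energy}, the right side lies between $-o(1)$ and $C$.
\end{proof}

\section{Existence of the Shadow}

\subsection{The Curve in the Additional Variables}
Let $\gamma(p)\in L^2(\R)$ be the function $x\mapsto(2/\pi)^{1/4}e^{-(x-p)^2}$. The curve $\gamma$ is smooth, and with $d=p'-p$,
\begin{equation}\label{gauss}
\begin{gathered}
\ip{\gamma(p)}{\gamma(p')}=e^{-d^2/2},\qquad\ip{\gamma'(p)}{\gamma'(p')}=(1-d^2)e^{-d^2/2},\\
\ip{\gamma'(p)}{\gamma(p')}=-\ip{\gamma(p)}{\gamma'(p')}=d\,e^{-d^2/2}.
\end{gathered}
\end{equation}
The momentum of the additional variables will be $\lambda\gamma(\sigma)$, where the size $\lambda$ is chosen to absorb $Q$.

Extend $Q$ by constants outside $[0,T]$ and put $Q_1(t)=\int_{t-1}^tQ$. Then $Q_1-Q=o(1)$ and $\dot Q_1,\ddot Q_1=o(\omega^2)$. On $[-T,T]$ define $\lambda^2$ by the linear equation
\[
\frac12\frac d{dt}\lambda^2=\dot Q_1-a\lambda^2,\qquad\lambda(0)^2=\frac\varepsilon8 .
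\]
With $I(t)=\exp(2\int_0^ta)$, the solution is $\lambda^2=I^{-1}\big(\frac\varepsilon8+2\int_0^tI\,dQ_1\big)$. By Proposition \ref{visible}(iv), $Q_1$ is within $o(1)$ of its running maximum, which is nondecreasing and bounded by $C$. The total variation of $I$ is at most $C$. Integrating the difference by parts, we get
\[
\lambda_0^2\le\lambda^2\le C,\qquad\text{where }\lambda_0^2=\frac\varepsilon{16}e^{-2A}.
\]
We take $\lambda>0$. Let $t_-\in[-T/\Lambda,0)$ be the time with $\sigma(t_-)=-1$. Define
\begin{gather*}
\xi_0=\frac{\dot\lambda+a\lambda}{1-ab}=\frac{\dot Q_1}{\lambda(1-ab)},\qquad\xi_1=\frac{\lambda\omega}{1-ab},\\
W=-\xi_0\gamma(\sigma)-\xi_1\gamma'(\sigma),\qquad Z(t)=\int_{t_-}^t\big(\lambda\gamma(\sigma)-bW\big).
\end{gather*}
Then $\frac d{dt}(\lambda\gamma(\sigma))=-a\lambda\gamma(\sigma)-(1-ab)W$, which is the equation
\begin{equation}\label{odeZ}
\ddot Z+a\dot Z+b\dot W+W=0 .
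\end{equation}
From here on we take every $o(1)$ to be smaller than $\rho$.

\begin{Lemma}\label{hidden}
For $t,\tau\in[t_-,T]$ the following hold.
\begin{itemize}
\item[(a)] If $\Delta\le1$, then $\int_t^\tau\ip{W(u)-W(t)}{\dot Z(u)}\,du\ge(\lambda_0^2-C\rho)S$.
\item[(b)] If $\Delta\ge1$, then $\ip{W(t)}{Z(t)-Z(\tau)}\ge(\lambda_0^2-C\rho)S$.
\item[(c)] $\|W\|^2+T^{-2}\|Z\|^2\le C\rho$, and
\[
\|W(\tau)-W(t)\|^2+T^{-2}\|Z(\tau)-Z(t)\|^2\le C\rho\min\{1,\Delta^2\}.
\]
\item[(d)] $Q(t)+\int_0^t\ip W{\dot Z}=O(\rho)$ for $t\ge0$.
\end{itemize}
\end{Lemma}

\begin{proof}
The definitions and \eqref{w1} give
\[
\dot\lambda=o(\omega),\qquad\xi_0,\dot\xi_0=o(\omega^2),\qquad\xi_1=(1+o(1))\lambda\omega,\qquad\dot\xi_1=O(\rho\omega).
\]
With $d=\sigma(u)-\sigma(t)$, it follows that
\begin{equation}\label{incr}
\begin{gathered}
|\lambda(u)-\lambda(t)|+|\xi_1(u)-\xi_1(t)|\le C\rho|d|,\\
|\xi_0(u)-\xi_0(t)|\le C\rho\,(\omega(t)+\omega(u))|d| .
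\end{gathered}
\end{equation}
In the second line we use the bound on $\dot\xi_0$ when $|u-t|\le1$. When $|u-t|\ge1$ we use the bound on $\xi_0$ and $\omega(t)+\omega(u)\le C|d|$. By \eqref{gauss},
\begin{equation}\label{pair}
\begin{aligned}
-\ip{W(t)}{\dot Z(u)}=e^{-d^2/2}\Big[&\big(\lambda(u)+b\xi_0(u)\big)\big(\xi_1(t)d+\xi_0(t)\big)\\
&+b\xi_1(u)\big(\xi_1(t)(1-d^2)-\xi_0(t)d\big)\Big].
\end{aligned}
\end{equation}
In particular $\ip W{\dot Z}=-\lambda\xi_0-b\xi_0^2-b\xi_1^2$. We add this identity at time $u$ to \eqref{pair} and use \eqref{incr}. For $|d|\le1$ this gives
\[
\ip{W(u)-W(t)}{\dot Z(u)}=\lambda(t)^2\omega(t)\,d\,e^{-d^2/2}+O(\rho)(\omega(t)+\omega(u))|d| .
\]
The error integrates to $O(\rho)(\omega(t)|\tau-t|\Delta+\Delta^2)$, which is $O(\rho)S$ by Lemma \ref{slack}(a). This proves (a). For arbitrary $d$, \eqref{pair} and \eqref{incr} give
\[
-\ip{W(t)}{\dot Z(u)}=\lambda(t)^2\omega(t)\,d\,e^{-d^2/2}+O(\rho)\,\omega(t)e^{-|d|},
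\]
and (b) follows from Lemma \ref{slack}(b).

For (c), we have $W=O(\rho)$ and $\dot W=O(\rho\omega)$. Also $\|Z(\tau)-Z(t)\|\le C|\tau-t|\le CT\Delta/\Lambda$. By \eqref{gauss}, $|\ip{\dot Z(u)}{\dot Z(u')}|\le Ce^{-\Lambda|u-u'|/T}$. Integrating in $u$ and $u'$ gives $\|Z(\tau)-Z(t)\|^2\le CT^2/\Lambda$. Since $Z(t_-)=0$, all the claims in (c) follow.

For (d), we have $\lambda\xi_0=\dot Q_1+o(1/T)$, and $b\int_0^T(\xi_0^2+\xi_1^2)\le C\rho^2$ by \eqref{w1}.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem \ref{main}]
Assume first \eqref{long}. Let $\mathcal B$ be an open ball around $0$ of radius $CT$ that contains $X$ and the iterates. Put $P=\frac12c_0\lambda_0^2$ and
\[
\Psi(t)=F(t)+P+\int_0^t\ip W{\dot Z}-\frac\mu2\|Z(t)\|^2 .
\]
By Proposition \ref{visible}(iv) and Lemma \ref{hidden}(c),(d),
\begin{equation}\label{Psi}
\dot\Psi=\ip H{\dot X}+\ip{W-\mu Z}{\dot Z},\qquad\Psi=\phi(X)+P+O(\rho).
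\end{equation}
In $\R^n\times L^2(\R)$ we consider two families of points, gradients and values:
\[
\big((X,Z),\,(H,W-\mu Z),\,\Psi\big)(t),\quad t\in[0,T];\qquad\big((x,0),\,(\nabla\phi(x),0),\,\phi(x)\big),\quad x\in\mathcal B .
\]
We verify \eqref{interp} with $2M=2+\varepsilon$. Let $\mathcal D(i,j)$ be its left side minus its right side. For two points of $\mathcal B$ we have $\mathcal D\ge0$ by \eqref{coco}. Four cases remain. In each of them, Lemma \ref{hidden}(c) and $\mu\le AT^{-2}$ control the terms containing $\mu Z$ and the terms quadratic in $W$.

\textit{Case 1: two times with $\Delta\le1$.} By the first identity in \eqref{Psi} and Lemma \ref{hidden}(a),(c),
\[
\mathcal D(t,\tau)\ge\Big[\int_t^\tau\ip{H(u)-H(t)}{\dot X(u)}\,du-\frac{\|H(\tau)-H(t)\|^2}{2+\varepsilon}\Big]+(\lambda_0^2-C\rho)S .
\]
If $|\tau-t|\le1$, the bracket is at least $-o(\Delta^2)$ by Proposition \ref{visible}(iii). If $|\tau-t|\ge1$, we write the integral as $F(\tau)-F(t)-\ip{H(t)}{X(\tau)-X(t)}$. We then apply parts (iv), (ii) with $x=X(\tau)$, and (i) of that proposition. They show that the bracket is at least
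\[
-o(1)\Big(\Big|\int_t^\tau\omega^2\Big|+\omega(t)^2+\omega(\tau)^2+\frac{\omega(t)|\tau-t|}T\Big).
\]
By Lemma \ref{slack}, both lower bounds are at least $-o(1)S$. So $\mathcal D(t,\tau)\ge(\lambda_0^2-C\rho)S$.

\textit{Case 2: two times with $\Delta\ge1$.} We use the second identity in \eqref{Psi}, Proposition \ref{visible}(i),(ii) and Lemma \ref{hidden}(b). Since $S\ge c_0$, they give
\[
\mathcal D(t,\tau)\ge\ip{W(t)}{Z(t)-Z(\tau)}-C\rho\ge2P-C\rho .
\]

\textit{Case 3: gradient at time $t$, value at $x\in\mathcal B$.} Lemma \ref{hidden}(b) applies with $\tau=t_-$. Together with \eqref{Psi} and Proposition \ref{visible}(ii), it gives
\[
\mathcal D(t,x)\ge\ip{W(t)}{Z(t)}-P-C\rho\ge P-C\rho .
\]

\textit{Case 4: gradient at $x\in\mathcal B$, value at time $t$.} By \eqref{Psi}, \eqref{coco} and Proposition \ref{visible}(i),
\[
\mathcal D(x,t)\ge D_\phi(X,x)-\frac{\|H-\nabla\phi(x)\|^2}{2+\varepsilon}+P-C\rho\ge P-C\rho .
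\]

The constants $C$, $P$ and $\lambda_0$ do not depend on $\rho$. For small $\rho$ we therefore have $\mathcal D\ge0$ in all cases. Theorem \ref{extension} provides a convex $(1+\varepsilon/2)$-smooth function $\Phi_0$ with these data. Put $\Phi=\Phi_0+\frac\mu2\|\cdot\|^2$. It is $\mu$-strongly convex, and it is $(1+\varepsilon)$-smooth because $\mu\le AT^{-2}\le\varepsilon/2$.

We have $\nabla\Phi(X,Z)=(G,W)$. By \eqref{odeX} and \eqref{odeZ}, the curve $Y=(X,Z)$ solves \eqref{ode}. On $\mathcal B$ we have $\Phi(x,0)=f(x)$ and $\nabla_z\Phi(x,0)=0$, which gives (S1). Proposition \ref{visible}(i) and \eqref{w1} give (S2) with strict inequalities. The left side of (S3) is at most $\varepsilon/8+P+C\rho<\varepsilon$.

To reach finite dimension, take increasing finite-dimensional subspaces $\mathcal V_m$ with dense union in $L^2(\R)$. The restriction of $\Phi$ to $\R^n\times\mathcal V_m$ has the same constants and still extends $f$. Solve \eqref{system} for this restriction from the projected initial data. The projections converge to the identity uniformly on the compact curve $\nabla\Phi(Y)$. By Gronwall's lemma, these solutions converge to $Y$ uniformly, together with their velocities and gradients. The strict inequalities persist for large $m$.

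It remains to treat $1\le T\le\Lambda^2/\rho^2$. Here we take $\Phi=f$ and solve \eqref{system} from $(x_0,w_0)$. By Lemma \ref{energy}, one step of \eqref{phase} differs from one Euler step for \eqref{system} by $O(h\eta)$. Gronwall's lemma bounds the error on $[0,T]$ by $C\eta e^{CT}$. This gives (S2), since $\eta$ is chosen last. Conditions (S1) and (S3) are immediate.
\end{proof}

\section{Phase Transition and Convergence Rate}

\subsection{Failure beyond the Critical Line}

\begin{proof}[Proof of Theorem \ref{sharp}]
Rescale so that $s=1$ and $L\le1$, and identify $\R^2$ with $\mathbb C$. Choose $c<\alpha$ with $|c-\beta|<\frac12$. For a large integer $K$ put
\[
\theta=\frac{2\pi}K,\qquad z=e^{i\theta-c\theta^2/2},\qquad\chi=-\frac{z-2+z^{-1}}{1+\beta(1-z^{-1})}=\theta^2\big(1+i(c-\beta)\theta+O(\theta^2)\big).
\]
The points $z^k$ and the gradients $\chi z^k$ satisfy \eqref{method} with $m_k=1$. We assign them the values $\frac12\operatorname{Re}\chi\,|z|^{2k}$, and we add the origin with value and gradient zero.

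Put $\chi_1=\chi-2|\chi|^2/L$. With $M=L/2$, inequality \eqref{interp} for the indices $k$ and $k+j$ becomes
\[
\tfrac12(1+|z|^{2j})\operatorname{Re}\chi_1\ge|z|^j\operatorname{Re}(\overline{\chi_1}e^{ij\theta}).
\]
For large $K$ we have $|\arg\chi_1|<\theta/2$. Then $1$ is the $K$-th root of unity closest in angle to $\chi_1$, and the inequality holds for every integer $j$. The inequalities involving the origin reduce to $\operatorname{Re}\chi_1\ge0$. Theorem \ref{extension} gives a convex $L/2$-smooth function $\phi$ with these data.

Let $f=\phi+\frac\mu2\|\cdot\|^2$ with $\mu\le L/2$. Start the method from $x_0=1$, $x_1=z$, and put $N=\lfloor\theta^{-2}\rfloor$. In the rest of this proof $O(\cdot)$ depends only on $\alpha$ and $\beta$. The terms $o(1)$ are made small by taking first $K$ large and then $\mu$ small. By continuity in $\mu$, for $k\le N$,
\[
f(x_k)=\big(\tfrac12+o(1)\big)\theta^2|z|^{2k},\qquad v_k=i\theta z^k+o(\theta),\qquad g_k=o(\theta),
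\]
and $E=O(\theta^2)$.

Suppose that $Y$ is an $\varepsilon$-shadow. Let $V=\dot Y+\alpha\nabla\Phi(Y)$ and $\mathcal E=\Phi(Y)+\frac12\|V\|^2$. By \eqref{system},
\[
\dot V=-\nabla\Phi(Y)-a\dot Y,\qquad\dot{\mathcal E}=-\alpha\|\nabla\Phi(Y)\|^2-a\ip V{\dot Y}.
\]
We have $\|\dot Y\|^2=O(\mathcal E)$, and $a\to0$ as $\mu\to0$. So the friction terms are negligible on $[0,N]$. By (S2), the $x$-component of $V$ is
\begin{equation}\label{Vx}
V_x(t)=i\theta z^{\lfloor t\rfloor}+\big(O(\sqrt\varepsilon)+o(1)\big)\theta .
\end{equation}
Conditions (S1) and (S3), with \eqref{coco} applied at $Y(0)$ and $(X(0),0)$, give $\nabla_z\Phi(Y(0))=O(\sqrt\varepsilon\,\theta)$. Hence the $z$-component of $V(0)$ is $O(\sqrt\varepsilon\,\theta)$. We now use (S1)--(S3) at the times $0$ and $N$ and find
\[
\mathcal E(0)-\mathcal E(N)\le\theta^2\big(1-e^{-c}+O(\sqrt\varepsilon)+o(1)\big).
\]

For the opposite bound, split $[0,N]$ into intervals $I$ of length $(1+o(1))\varepsilon^{1/4}/\theta$. By \eqref{Vx}, the increment of $V_x$ over the interval starting at $t$ has norm $\theta^2|z|^t|I|\,(1+O(\varepsilon^{1/4})+o(1))$. The Cauchy--Schwarz inequality on each interval gives
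\[
\int_0^N\|\nabla\Phi(Y)\|^2dt\ge\theta^2\Big(\int_0^1e^{-cu}du-O(\varepsilon^{1/4})-o(1)\Big).
\]
Since $1-e^{-c}=c\int_0^1e^{-cu}du$, the energy identity forces $\alpha-c\le O(\varepsilon^{1/4})+o(1)$. This is false when $\varepsilon$ is small in terms of $\alpha$ and $\beta$.
\end{proof}

\subsection{Convergence Rate of the Discrete Method}

\begin{proof}[Proof of Corollary \ref{rates}]
Write $\mathcal H_k=f(x_k)-f^*+\|v_k\|^2$ and $A_1=1+\varepsilon^{-1}\log(2K)$. For small $\eta$ we have $\sqrt{\mu s}\le1$. We can therefore choose a multiple $T$ of $\sqrt s$ with $A_1\le\sqrt\mu\,T\le A_1+1$. Then $T\ge1/\sqrt L$, and \eqref{hypT} holds with $A(A_1+1)^2$ in place of $A$. Strong convexity gives $E\le3\mathcal H_0$.

Take an $\varepsilon'$-shadow on $[0,T]$, with $\varepsilon'\le\varepsilon$. By (S1)--(S3) and \eqref{dominate},
\[
\sqrt{\mathcal H(0)}\le(1+C\sqrt{\varepsilon'})\sqrt{\mathcal H_0},\qquad\sqrt{\mathcal H_k}\le\sqrt{\mathcal H(k\sqrt s)}+C\sqrt{\varepsilon'\mathcal H_0},
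\]
with an absolute constant $C$. For $\varepsilon'$ small in terms of $c$ and $A_1$, the hypothesis on the ODE gives
\[
\mathcal H_k\le2Ke^{-ck\sqrt{\mu s}}\,\mathcal H_0\qquad(k\sqrt s\le T).
\]
The same argument applies from every multiple of $T$, with the friction shifted in time. After $j$ complete windows the accumulated factor is $(2K)^j\le e^{\varepsilon j\sqrt\mu\,T}$. This proves the corollary.
\end{proof}

\end{document}
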